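# ON THE NON-EXISTENCE OF AN OPTIMAL FINITE-MEMORY POLICY IN SOME NON-DISCOUNTED MARKOVIAN DECISION PROCESSES WITH RATIONAL DATA AND NO STATE INFORMATION

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Kurano [13] proved that a finite Markovian decision process with incomplete state information has an average-optimal stationary I-policy when its transition and observation probabilities are close enough to uniform. He proposed Howard's policy improvement for finding it. Existence is now known under weaker hypotheses ([4], [9], [19]), and finite-memory policies are known to come arbitrarily close to the optimum ([3], [22]). We ask whether they attain it in the simplest case of Kurano's theorem, where the data are rational and the signals carry no information. For ergodic processes without signals, Chatterjee, Lurie, Saona and Ziliotto [2] showed that the optimal cost can be approximated, although its exact comparison with a threshold is undecidable.

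With real data, aperiodic optimal sequences are classical. Hubbard [10] and Hajek [5] showed that Sturmian sequences minimize convex costs when their frequency is prescribed. Bousch and Mairesse [1] used such sequences to disprove the finiteness conjecture for matrix products (see also [8]). These examples depend on a specially chosen real parameter, and there are reasons to expect periodicity for rational data. Jungers and Blondel [11] raised this question for matrix products, and Laurent and Nogueira [14] proved that a contracted rotation with algebraic parameters has a rational rotation number.

In this paper we construct processes with rational data, no informative signals, and transition probabilities arbitrarily close to uniform, which show the following.

* With four states and two actions, every optimal policy may have to use one action with frequency $(\sqrt5-1)/2$. No finite-memory policy, randomized or not, is then optimal (Theorem 1).
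* With more states and actions, any irrational algebraic number in $(0,1)$ can be forced as the frequency of a set of actions (Theorem 2). The optimal cost can be transcendental (Corollary).
* In this class it is undecidable whether an optimal finite-memory policy exists (Theorem 3).
* The average cost after one step of Howard's improvement may be impossible to approximate. In particular, the evaluation lemma of [13, Section 4] is false (Theorem 4).

We know of no earlier example with rational, strictly positive transition matrices and no signals in which no periodic policy is optimal. The convexity argument below is that of [5], [10], and Theorem 1 uses the self-similarity behind Mahler's functional equation for Hecke's series [16]. The new step is to cancel the infinite series that would otherwise appear among the costs. Our costs are additive, and we claim nothing about the question of [11].

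## 2. Definitions and notations

We use the model of [13] with a single observation signal. The *states* are $S=\{1,\dots,N\}$, the set $A$ of *actions* is finite, and $\mathcal X$ is the set of probability row vectors on $S$. The unit mass at $s$ is $I_s$. Action $a$ has the transition matrix $P_a$ and the cost $c(s,a)$, and we put $c(x,a)=\sum_s x_sc(s,a)$. The model is *rational* if all these data are rational.

For a given initial information $x_0=x\in\mathcal X$, a *policy* $\omega$ is the law of a random sequence of actions $a_0,a_1,\dots$. The information moves by $x_{t+1}=x_tP_{a_t}$, and

$$G(x,\omega)=\limsup_{T\to\infty}\frac1T\,E_\omega\sum_{t<T}c(x_t,a_t).$$

A policy is *optimal at $x$* if it minimizes $G(x,\cdot)$. A *stationary I-policy* takes $a_t=\pi(x_t)$ with $\pi$ measurable. A policy has *finite memory* if $a_t$ is a function of the state at time $t$ of a finite homogeneous Markov chain. This includes eventually periodic sequences and randomized finite-state controllers.

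Throughout, $0<\varepsilon\le1/10$. A model is *$\varepsilon$-uniform* if $|NP_a(s,s')-1|\le\varepsilon$ for all $a,s,s'$. For such a model the ratio $\lambda$ of the least transition probability to the greatest is at least $9/11$, and

$$\sum_{s'}\max_{s,a,\bar s,\bar a}|P_a(s,s')-\lambda P_{\bar a}(\bar s,s')|\le 1.1-0.9\lambda<\lambda .$$

This is the hypothesis of [13, Theorems 2 and 3]. Hence the optimal cost is a constant $\gamma$, attained by a stationary I-policy.

A *register system* of dimension $d$ consists of rational affine maps $F_a:\mathbb R^d\to\mathbb R^d$ and $c_a:\mathbb R^d\to\mathbb R$, $a\in A$. When the registers hold $r$, action $a$ costs $c_a(r)$ and replaces $r$ by $F_a(r)$. We write $O(1)$ for a quantity bounded independently of the horizon and of the actions. The following lemma is a form of Turakainen's embedding [21].

LEMMA 1. *Let $N=d+1$, and suppose that all entries of the linear parts of the $F_a$ are at most $\delta=\varepsilon/(2Nd^2)$ in absolute value. Then one can construct a rational $\varepsilon$-uniform model with $N$ states and a rational affine bijection $\Phi$ from $\mathcal X$ onto a neighbourhood of $0$ such that*

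$$\Phi(xP_a)=F_a(\Phi x),\qquad c(x,a)=c_a(\Phi x).$$

*A change of the initial registers changes the total cost of an action sequence by $O(1)$.*

PROOF. For a large integer $R$, put $\Phi x=R(x_1-1/N,\dots,x_d-1/N)$. This is a bijection from the hyperplane $\sum x_s=1$ to $\mathbb R^d$. Let row $s$ of $P_a$ be $\Phi^{-1}F_a(\Phi I_s)$, and let $c(s,a)=c_a(\Phi I_s)$.

The first $d$ entries of the row differ from $1/N$ by at most $d\delta+\|F_a(0)\|_\infty/R\le2d\delta$. The last differs from $1/N$ by at most $2d^2\delta=\varepsilon/N$. The two identities are affine in $x$ and hold at the vertices. Finally, each $F_a$ contracts the maximum norm by the factor $d\delta<1$. Q.E.D.

A binary word $w$ has length $|w|$ and contains $|w|_1$ ones. We put $[w]=(|w|,|w|_1)$. A *window* of $w$ is a non-empty interval of its positions. It has *type* $(k,n)$ if it has length $k$ and contains $n$ ones.

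Let $\rho\in(0,1)$ be irrational. A window is *regular* if $|n-\rho k|<1$, and $\nu_k(w)$ denotes the number of irregular windows of length $k$. All windows of the *Sturmian sequence of slope $\rho$*,

$$\lfloor(t+1)\rho\rfloor-\lfloor t\rho\rfloor,\qquad t=0,1,\dots,$$

are regular. We call a random binary sequence $(b_t)$ *$\rho$-regular* if $E\nu_k(b_0\cdots b_{T-1})=o(T)$ for every $k$.

LEMMA 2. *If $(b_t)$ is $\rho$-regular, then $T^{-1}\sum_{t<T}b_t\to\rho$ in mean, and $b_t$ is not a function of the state of a finite homogeneous Markov chain.*

PROOF. Summing $n-\rho k$ over the windows of length $k$ of a word $w$ gives

$$\bigl||w|_1-\rho|w|\bigr|\le |w|/k+\nu_k(w)+2k .$$

This proves the first assertion.

Given a finite chain, take a recurrent class which is entered with positive probability, and a cycle of positive probability in it. Suppose the cycle has length $l$ and produces $l'$ ones. If $i|l'-\rho l|\ge1$, then $i$ turns of the cycle produce an irregular window. Once the class is entered, this window occurs with positive limiting frequency. Q.E.D.

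## 3. The non-existence of an optimal finite-memory policy in the average cost criterion

A *weight* is a positive function $j$ on the integer pairs $v=(k,p)$ with $0<p<k$, such that $\sum k^2j(k,p)<\infty$. We give a window of type $(k,n)$ the *energy*

$$\sum_{0<p<k}j(k,p)(n-p)^+ ,\tag{1}$$

and denote by $H_j(w)$ the sum of the energies of all windows of $w$. Put $(k,p)\wedge(k',p')=kp'-pk'$ and

$$C_\rho=\{(k,p)\in\mathbb Z^2:0<p<\rho k\},\qquad m_\rho(j)=\sum_{v\in C_\rho}j(v)\,v .$$

LEMMA 3. *For every weight $j$ and irrational $\rho\in(0,1)$,*

$$H_j(w)=m_\rho(j)\wedge[w]+D(w)+O(1),\tag{2}$$

*where $D=D_{j,\rho}$ is non-negative and vanishes on words without irregular windows. A random sequence $(b_t)$ is $\rho$-regular if and only if $ED(b_0\cdots b_{T-1})=o(T)$.*

PROOF. In the terms of (1) with $p<\rho k$, write $(n-p)^+=(n-p)+(p-n)^+$. Let $D(w)$ be the sum over all windows of

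$$\sum_{0<p<\rho k}j(k,p)(p-n)^++\sum_{\rho k<p<k}j(k,p)(n-p)^+ .\tag{3}$$

For fixed $(k,p)$, the sum of $n-p$ over the windows of length $k$ differs from $k|w|_1-p|w|=(k,p)\wedge[w]$ by at most $3k^2$. This also holds when $k>|w|$. Multiplying by $j(k,p)$ and summing over $C_\rho$ gives (2).

Expression (3) vanishes for a regular window. For an irregular one, $k\ge2$ and either $n<\lfloor\rho k\rfloor$ or $n>\lceil\rho k\rceil$. The term with $p=\lfloor\rho k\rfloor$ or $p=\lceil\rho k\rceil$, respectively, is then at least $\min_pj(k,p)$. Hence

$$\sum_{k\ge2}\nu_k(w)\min_pj(k,p)\le D(w)\le\sum_{k\ge2}\nu_k(w)\,k\sum_pj(k,p).$$

Since $\nu_k(w)\le|w|$, the last assertion follows by dominated convergence. Q.E.D.

To force the slope $\rho$, it is therefore enough to charge the energy and subtract the linear term of (2). The difficulty is that this puts the series $m_\rho(j)$ among the data. Our first construction makes that series rational.

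THEOREM 1. *Let $\rho=(\sqrt5-1)/2$, and let $\theta$ be rational with $0<\theta\le1/40$. Take $S=\{1,2,3,4\}$, $A=\{0,1\}$ and*

$$P_a=\frac14\begin{pmatrix}1&1&1&1\\1&1&1&1\\1&1&1&1\\1&1&1&1\end{pmatrix}+\begin{pmatrix}u_{1a}&0&0&-u_{1a}\\0&u_{2a}&0&-u_{2a}\\0&0&u_{3a}&-u_{3a}\\0&0&0&0\end{pmatrix},$$

*where $(u_{10},u_{20},u_{30})=(\theta,\theta^3,\theta^8)$ and $(u_{11},u_{21},u_{31})=(\theta^2,\theta^5,\theta^{13})$. This model is $4\theta$-uniform, and there is a rational cost function for which*

(a) *$\gamma=0$;*

(b) *a policy is optimal at $x$ if and only if its action sequence is $\rho$-regular;*

(c) *no finite-memory policy is optimal at any $x$.*

PROOF. Let $U(k,p)=(2k+p,k+p)$. This is an automorphism of $\mathbb Z^2$ with $U^2-3U+I=0$ and $U(1,\rho)=(2+\rho)(1,\rho)$. Since $U(1,0)=(2,1)$, the set $UC_\rho$ consists of the integer points with $k/2<p<\rho k$. So, with $C^0=\{(k,p):0<2p\le k\}$, we have a disjoint union

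$$C_\rho=C^0\cup UC^0\cup U^2C_\rho .$$

Put $\varphi(k,p)=\theta^{k+p}$ and

$$j(v)=\varphi(v)-3\varphi(Uv)+\varphi(U^2v)=\theta^{k+p}-3\theta^{3k+2p}+\theta^{8k+5p}.$$

This is a weight, because $3\theta^{2k+p}<1$. Changing the variables of summation,

$$m_\rho(j)=\sum_{v\in C_\rho}\varphi(v)v-3\sum_{v\in UC_\rho}\varphi(v)U^{-1}v+\sum_{v\in U^2C_\rho}\varphi(v)U^{-2}v .$$

As $I-3U^{-1}+U^{-2}=0$, the coefficient of $\varphi(v)$ is $0$ on $U^2C_\rho$, is $-U^{-2}v$ on $UC^0$, and is $v$ on $C^0$. Therefore

$$m_\rho(j)=\sum_{0<2p\le k}\bigl[\theta^{k+p}(k,p)-\theta^{3k+2p}(k-p,\,2p-k)\bigr].\tag{4}$$

On putting $k=2p+l$ with $p\ge1$ and $l\ge0$, this reduces to geometric series and their derivatives. Thus $m_\rho(j)\in\mathbb Q^2$.

We next express $H_j$ as a cost. Write $j(k,p)=\sum_{i=1}^3e_iy_i^kz_i^p$, where

$$(e_i)=(1,-3,1),\qquad(y_i)=(\theta,\theta^3,\theta^8),\qquad(z_i)=(\theta,\theta^2,\theta^5).$$

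Then $u_{ia}=y_iz_i^a$. Under $x\mapsto xP_a$, the numbers $r_i=4x_i-1$, $i\le3$, move by

$$r_i\longmapsto y_iz_i^a(1+r_i).\tag{5}$$

Hence $r_i$ is the sum of $y_i^kz_i^n$ over the windows ending at the last action, up to a geometrically decreasing contribution from its initial value.

For $0\le n\le k$ we have

$$\sum_{0<p<k}y^kz^p(n-p)^+=\frac{z}{(1-z)^2}\,y^k\bigl(z^n-1+n(1-z)\bigr),$$

since both sides vanish at $n=0,1$ and have the same second differences. Summed over the windows of $w$, the terms $y^k$ and $ny^k$ give $|w|\,y/(1-y)+O(1)$ and $|w|_1\,y/(1-y)^2+O(1)$, respectively. Accordingly we define

$$c(x,a)=\sum_{i=1}^3\frac{e_iz_i}{(1-z_i)^2}\left[4x_i-\frac1{1-y_i}+\frac{a\,y_i(1-z_i)}{(1-y_i)^2}\right]-m_\rho(j)\wedge(1,a).\tag{6}$$

This is affine in $x$, and $c(s,a)=c(I_s,a)$ is rational by (4). For $w=a_0\cdots a_{T-1}$, Lemma 3 gives

$$\sum_{t<T}c(x_t,a_t)=H_j(w)-m_\rho(j)\wedge[w]+O(1)=D(w)+O(1).\tag{7}$$

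Since $D\ge0$, with equality along the Sturmian sequence, we obtain (a). Lemma 3 now gives (b), and Lemma 2 gives (c). Q.E.D.

REMARK. If real costs are allowed, the weight $\varphi$ alone forces any irrational $\rho\in(0,1)$ with two states. The cancellation in (4) needs a non-scalar integer matrix with eigenvector $(1,\rho)$, so it is confined to quadratic irrationals. For other algebraic numbers we shall write several words at different speeds and let their linear terms compensate one another.

LEMMA 4. *Let $j(k,p)=W(k,p)\,y_0^{k-p}y_1^p$ be a weight, where $W$ is a rational polynomial of degree at most $h$ and $y_0,y_1\in(0,\theta]$ are rational, $\theta<1$. Suppose that each action appends a fixed non-empty binary word to a word $w$, initially empty. Then $H_j(w)$ is the total cost of a register system started at $0$. Its dimension depends only on $h$. For fixed $h$ and fixed appended words, its linear parts tend to $0$ with $\theta$.*

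PROOF. For $z=y_1/y_0$ and $n\ge0$ we can write

$$\sum_{p=1}^nW(k,p)z^p(n-p)=z^nW_1(k,n)+W_2(k,n),$$

with rational polynomials $W_1,W_2$ of degree at most $h+2$. If $z=1$, we take $W_1=0$. So (1) is a rational linear combination of the functions

$$k^in^l\,y_0^{k-n}y_1^n,\qquad k^in^l\,y_0^k\qquad(i+l\le h+2).$$

For each of these functions, keep in a register its sum over the windows ending at the last letter. Appending a letter $b$ replaces each type $(k,n)$ by $(k+1,n+b)$ and creates a window of type $(1,b)$. By the binomial theorem this is a rational affine change of the registers, with linear coefficients at most $2^{h+2}\theta$. The increase of $H_j$ is a rational linear function of the new registers. To append a word, compose these steps. Q.E.D.

THEOREM 2. *For every irrational algebraic $\rho\in(0,1)$ and every $\varepsilon$, there are a rational $\varepsilon$-uniform model and a map $b:A\to\{0,1\}$ such that $(b(a_t))$ is $\rho$-regular under every policy which is optimal at its initial information. In particular, the actions in $b^{-1}(1)$ must be used with frequency $\rho$, and no finite-memory policy is optimal.*

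PROOF. *Step 1. Separation of $\rho$ from its conjugates.* Choose fractions

$$0\le p_0/k_0<\rho<p_1/k_1\le1,\qquad k_0p_1-p_0k_1=1,$$

such that the closed interval between them contains no other conjugate of $\rho$. Two sufficiently late consecutive convergents will do. Put

$$V(k,p)=(k-p)(k_0,p_0)+p(k_1,p_1),$$

and let $\ell(k,p)=(k-p)k_0+pk_1$ be the first coordinate of $V(k,p)$. The integer matrix $V$ has determinant $1$, so it preserves $\wedge$. We have $V^{-1}(1,\rho)=\tau(1,\sigma)$ with $\tau>0$ and $\sigma\in(0,1)$ irrational and algebraic. The fractional linear map induced by $V$ sends $[0,1]$ onto $[p_0/k_0,p_1/k_1]$, and conjugates of $\sigma$ to conjugates of $\rho$. Hence $\sigma$ is the only root of its minimal polynomial in $[0,1]$.

Homogenizing that polynomial and choosing its sign, we get a form with integer coefficients

$$Q(k,p)=(\sigma k-p)R(k,p),$$

where the real form $R$ is positive for $0\le p\le k$, $k>0$.

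Pólya's theorem [7, Theorem 56] says that a form which is positive on the closed quadrant, apart from the origin, has only positive coefficients after multiplication by a high power of the sum of its variables. Apply it in the variables $p$ and $k-p$. After multiplying $Q$ by a power of $k$, we may assume that $R$, of degree $h$, has positive coefficients in the basis $B_i=p^i(k-p)^{h-i}$, $0\le i\le h$. After further multiplying $Q$ by a large integer, we have

$$Q=(\sigma k-p)\Bigl(\tau\ell^h+\sum_{i=0}^h\tau_iB_i\Bigr),\qquad\tau_i\ge1 .\tag{8}$$

*Step 2. The actions.* To a letter $b$ and binary words $w_0,\dots,w_h$ attach the integer form of degree $h+1$

$$\Pi(v)=\ell(v)^h\bigl(v\wedge V^{-1}(1,b)\bigr)+\sum_{i=0}^hB_i(v)\bigl(v\wedge[w_i]\bigr).\tag{9}$$

Let $(b_t)$ be the Sturmian sequence of slope $\rho$. Let $w_{i,t}$ consist of the letters in places $\lfloor\tau_it\rfloor,\dots,\lfloor\tau_i(t+1)\rfloor-1$ of the Sturmian sequence of slope $\sigma$. These words are non-empty and of bounded length, and

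$$\sum_{t<T}V^{-1}(1,b_t)=T\tau(1,\sigma)+O(1),\qquad\sum_{t<T}[w_{i,t}]=T\tau_i(1,\sigma)+O(1).$$

Let $\Pi_t$ be the corresponding forms (9). Since $v\wedge(1,\sigma)=\sigma k-p$, identity (8) shows that the forms $Z_T=\sum_{t<T}(\Pi_t-Q)$ have bounded coefficients. These coefficients are integers. So the tuples

$$a_t^*=(b_t,w_{0,t},\dots,w_{h,t},Z_t)$$

take only finitely many values. Let $A$ be the set of these values.

For $a\in A$, denote its components by $b(a),w_i(a),Z(a)$ and its form (9) by $\Pi_a$. Put $Z^+(a)=Z(a)+\Pi_a-Q$. Then $Z^+(a_t^*)=Z(a_{t+1}^*)$ for all $t$. The controller may use the actions in any order.

*Step 3. The costs.* For a small rational $\theta>0$, take the weights

$$j(v)=k^h\theta^k,\qquad j_i(v)=B_i(v)\theta^{\ell(v)}\quad(0\le i\le h).$$

Define a linear functional on forms by

$$\Lambda(\Pi)=\sum_{v\in C_\sigma}\theta^{\ell(v)}\Pi(v).$$

The set $C_\rho$ is the disjoint union of $VC_\sigma$ and $C'=\{(k,p):0<p\le kp_0/k_0\}$. The vector $m'=\sum_{v\in C'}j(v)v$ is rational, because its coefficient of $\theta^k$ is a rational polynomial in $k$ on each residue class modulo $k_0$. Since $j(Vv)=\ell(v)^h\theta^{\ell(v)}$ and $Vv\wedge u=v\wedge V^{-1}u$, we obtain

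$$(m_\rho(j)-m')\wedge(1,b(a))+\sum_im_\sigma(j_i)\wedge[w_i(a)]=\Lambda(\Pi_a).\tag{10}$$

Choose a rational $\Gamma\ge\max_{a,a'}|\Lambda(Z^+(a)-Z(a'))|$.

Let action $a$ append $b(a)$ to a main word, and $w_i(a)$ to the $i$-th of $h+1$ auxiliary words. The cost at time $t$ is the sum of three terms:

* the increase of $H_j$ on the main word and of each $H_{j_i}$ on its auxiliary word;
* the number $-m'\wedge(1,b(a_t))$;
* the penalty $\Gamma$, if $t\ge1$ and $Z(a_t)\ne Z^+(a_{t-1})$.

Lemma 4 realizes the first term by registers. The third needs $|A|$ more registers, which hold the indicator vector of the previous action and have zero linear part. The dimension does not depend on $\theta$. So for small $\theta$, Lemma 1 gives a rational $\varepsilon$-uniform model.

*Step 4. The optimal policies.* Consider any $T$ actions. Let $M$ be the number of penalties, $D$ the value of $D_{j,\rho}$ on the main word, and $D_i$ the value of $D_{j_i,\sigma}$ on the $i$-th auxiliary word. By (2) and (10), the total cost is

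$$\sum_{t<T}\Lambda(\Pi_{a_t})+\Gamma M+D+\sum_iD_i+O(1).$$

Moreover,

$$\sum_{t<T}\Lambda(\Pi_{a_t})=T\Lambda(Q)+\sum_{0<t<T}\Lambda\bigl(Z^+(a_{t-1})-Z(a_t)\bigr)+O(1),$$

and the last sum is at least $-\Gamma M$. Hence the total cost is at least $T\Lambda(Q)+D+O(1)$.

Along $(a_t^*)$ we have $M=D=D_i=0$, and the total cost is $T\Lambda(Q)+O(1)$. Therefore

$$\gamma=\Lambda(Q),\tag{11}$$

and every optimal policy has $ED=o(T)$. Lemmas 3 and 2 complete the proof. Q.E.D.

COROLLARY. *For every $\varepsilon$ there is a rational $\varepsilon$-uniform model whose optimal average cost is transcendental.*

PROOF. Take $\rho=\sqrt{26}-5=[0;10,10,\dots]$, whose conjugate is negative. In the preceding proof we may take $V=I$, $h=1$, and $Q$ a positive integer multiple of

$$k^2-10kp-p^2=(\rho k-p)(k/\rho+p).$$

Take $\theta=1/g$ with $g$ a large integer. By (11), $\gamma=\sum_{0<p<\rho k}g^{-k}Q(k,p)$, and all terms are positive.

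For a convergent $e/q<\rho$, let $\gamma_q$ be the part of this sum with $p\le ek/q$. The integer $s_k=\sum_{0<p\le ek/q}Q(k,p)$ is, on each residue class modulo $q$, a polynomial in $k\ge0$ of degree at most $3$. So $(1-X^q)^4\sum_k s_kX^k$ is an integer polynomial of degree less than $4q$. It follows that $\gamma_q$ is rational, with denominator at most $(g^q-1)^4<g^{4q}$.

The next convergent has denominator at least $10q$. Hence every fraction strictly between $e/q$ and $\rho$ has denominator at least $11q$. For large $q$ this gives

$$0<\gamma-\gamma_q\le\text{const}\cdot\sum_{k\ge11q}k^3g^{-k}<g^{-10q}.$$

Thus infinitely many reduced fractions $u/v$ satisfy $0<|\gamma-u/v|<v^{-5/2}$. By Roth's theorem [20], a real algebraic number has only finitely many such approximations. Q.E.D.

## 4. Policy improvement

With complete information and rational data, Howard's routine ends after finitely many steps at a rational optimal cost. In the models of Section 3, a routine whose iterates are finite-state controllers, as in [6], never reaches an optimal policy. We first show that such models cannot be recognized.

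We use the following result ([18]; see also [15]). No algorithm decides, given a probabilistic automaton with rational data and a rational number $\kappa$, whether some word $u$ has acceptance probability $\operatorname{acc}(u)>\kappa$. Running such an automaton repeatedly is a standard way of obtaining undecidability for the average cost ([2], [15]).

THEOREM 3. *For every rational $\varepsilon$, no algorithm decides whether a rational $\varepsilon$-uniform model has an optimal finite-memory policy. Here the numbers of states and actions are part of the input.*

PROOF. Let the automaton have the non-empty alphabet $\Sigma$, initial distribution $\alpha$ and matrices $M_e$, $e\in\Sigma$. We take an *idle* action $*$ and *active* actions $(b,e)$, where $b\in\{0,1\}$ and $e\in\Sigma\cup\{\#\}$.

The component $b$ drives the three registers (5) and incurs the cost (6), with $4x_i=1+r_i$. By (7), when these registers start at $0$, a word $w$ costs at least $D(w)-\Gamma$. A rational such $\Gamma\ge0$ can be computed from $\theta$, using the estimates in the proofs of Lemma 3 and Theorem 1.

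The component $e$ drives a row vector $r'$. A letter $e\in\Sigma$ replaces $r'$ by $\theta r'M_e$ at no cost. The letter $\#$ costs

$$\kappa\sum_sr'_s-\sum_{s\ \text{accepting}}r'_s$$

and resets $r'$ to $\alpha$.

The idle action resets the registers (5) to $0$ and $r'$ to $\alpha$. It costs $\Gamma$ if the previous action was active, which one more register records, and $0$ otherwise.

Choose $\theta$ so small that Lemma 1 applies. By that lemma we may compute costs as if the process started just after an idle action. Put

$$\gamma_0=\inf_{u\in\Sigma^*}\frac{\theta^{|u|}(\kappa-\operatorname{acc}(u))}{|u|+1}.$$

These quotients tend to $0$ as $|u|\to\infty$. Hence $\gamma_0=0$ if no word has $\operatorname{acc}(u)>\kappa$. Otherwise $\gamma_0$ is negative and is attained by some word $u$.

If $T_*$ of the first $T$ actions are idle, their total cost is at least

$$\gamma_0(T-T_*)+\sum_wD(w)-\Gamma,\tag{12}$$

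where $w$ runs over the binary words of the maximal active runs.

If $\gamma_0=0$, the policy which is always idle is optimal and has finite memory.

If $\gamma_0<0$, repeat $u\#$ in the second component and play the Sturmian sequence of slope $\rho=(\sqrt5-1)/2$ in the first. This has average cost $\gamma_0$, so $\gamma=\gamma_0$. By (12), every optimal policy has $ET_*=o(T)$ and $E\sum_wD(w)=o(T)$. At most $kT_*$ windows of length $k$ contain an idle action. So the sequence of first components, with $*$ read as $0$, is $\rho$-regular, and by Lemma 2 the policy does not have finite memory.

Thus an optimal finite-memory policy exists exactly when no word has $\operatorname{acc}(u)>\kappa$. Q.E.D.

The routine of [13] works with general stationary I-policies. It rests on the lemma of Section 4 of that paper, which asserts that for every such policy $\pi$ there are a bounded function $f^\pi$ and a constant $\gamma^\pi$ with

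$$f^\pi(x)+\gamma^\pi=c(x,\pi(x))+f^\pi(xP_{\pi(x)}).\tag{13}$$

The improved policy $\pi'$ minimizes $c(x,a)+f^\pi(xP_a)$, and keeps $\pi(x)$ when that action is a minimizer. The next proof adapts the familiar simulation of machines by piecewise affine maps (see [12]).

THEOREM 4. *For every $\varepsilon$ there are a rational $\varepsilon$-uniform model, a constant policy $\pi$ for which* (13) *is solvable, and a computable sequence of rational points $x^{(n)}\in\mathcal X$ such that*

(a) *$G(x^{(n)},\pi')\in\{0,-1\}$ for all $n$, and no algorithm decides from $n$ which value is taken;*

(b) *equation* (13) *for $\pi'$ has no bounded solution.*

PROOF. By [17], there is a two-counter program for which halting from a given initial configuration is undecidable. Each instruction adds one to a counter, or tests a counter and subtracts one if it is positive, or is the halting instruction.

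Represent a configuration by the indicator vector $(e_l)$ of its current instruction, together with the two counter values. Since $\sum_le_l=1$, each branch of each instruction acts on these vectors by an integer linear map.

Take one action for each branch of a non-halting instruction $l$. It applies $\theta$ times the corresponding map to the registers. Its cost is $-e_l$, except that the zero branch of a test costs $-2e_l+2z$, where $z$ is the register of the tested counter. The halting instruction $l$ has one action, of cost $-e_l$, which sets the registers to the unscaled halting configuration with zero counters. A last action $*$ costs $0$ and sets all registers to $0$. Apply Lemma 1 with $\theta$ small.

For $\pi\equiv *$, equation (13) holds exactly when $\gamma^\pi=0$ and $f^\pi$ is constant. So $\pi'$ minimizes the immediate cost. At any positive multiple of a configuration, the branch prescribed by the program is the unique minimizer. Hence $\pi'$ runs the program.

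Let $\Phi x^{(n)}$ be a positive rational multiple of the $n$-th initial configuration, small enough to lie in $\Phi(\mathcal X)$. If the program never halts, the cost at time $t$ is $O(\theta^t)$, and the average cost is $0$. If it halts, the cost is eventually $-1$ at every step. This proves (a).

Both values occur, whereas a bounded solution of (13) would make $G(\cdot,\pi')$ constant. This proves (b). Q.E.D.

## References

[1] BOUSCH, T. and MAIRESSE, J.: *Asymptotic height optimization for topical IFS, Tetris heaps, and the finiteness conjecture.* J. Amer. Math. Soc. **15** (2002), 77–111.

[2] CHATTERJEE, K., LURIE, D., SAONA, R. and ZILIOTTO, B.: *Uniform value and decidability in ergodic blind stochastic games.* arXiv:2405.12583.

[3] CHATTERJEE, K., SAONA, R. and ZILIOTTO, B.: *Finite-memory strategies in POMDPs with long-run average objectives.* Math. Oper. Res. **47** (2022), 100–119.

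[4] DEMIRCI, Y. E., KARA, A. D. and YÜKSEL, S.: *Average cost optimality of partially observed MDPs: contraction of nonlinear filters and existence of optimal solutions and approximations.* SIAM J. Control Optim. **62** (2024), 2859–2883.

[5] HAJEK, B.: *Extremal splittings of point processes.* Math. Oper. Res. **10** (1985), 543–556.

[6] HANSEN, E. A.: *An improved policy iteration algorithm for partially observable MDPs.* Advances in Neural Information Processing Systems **10** (1997), 1015–1021.

[7] HARDY, G. H., LITTLEWOOD, J. E. and PÓLYA, G.: Inequalities, 2nd ed. Cambridge University Press, 1952.

[8] HARE, K. G., MORRIS, I. D., SIDOROV, N. and THEYS, J.: *An explicit counterexample to the Lagarias–Wang finiteness conjecture.* Adv. Math. **226** (2011), 4667–4701.

[9] HSU, S.-P.: *Coupled projective accessibility for average-cost POMDPs.* arXiv:2612.09528.

[10] HUBBARD, J.: *Generalized Wigner lattices in one dimension and some applications to tetracyanoquinodimethane (TCNQ) salts.* Phys. Rev. B **17** (1978), 494–505.

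[11] JUNGERS, R. M. and BLONDEL, V. D.: *On the finiteness property for rational matrices.* Linear Algebra Appl. **428** (2008), 2283–2295.

[12] KOIRAN, P., COSNARD, M. and GARZON, M.: *Computability with low-dimensional dynamical systems.* Theoret. Comput. Sci. **132** (1994), 113–128.

[13] KURANO, M.: *On the existence of an optimal stationary I-policy in non-discounted Markovian decision processes with incomplete state information.* Bull. Math. Statist. **17** (1977), no. 3/4, 75–81.

[14] LAURENT, M. and NOGUEIRA, A.: *Rotation number of contracted rotations.* J. Mod. Dyn. **12** (2018), 175–191.

[15] MADANI, O., HANKS, S. and CONDON, A.: *On the undecidability of probabilistic planning and related stochastic optimization problems.* Artificial Intelligence **147** (2003), 5–34.

[16] MAHLER, K.: *Arithmetische Eigenschaften der Lösungen einer Klasse von Funktionalgleichungen.* Math. Ann. **101** (1929), 342–366.

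[17] MINSKY, M.: Computation: Finite and Infinite Machines. Prentice-Hall, Englewood Cliffs, 1967.

[18] PAZ, A.: Introduction to Probabilistic Automata. Academic Press, New York, 1971.

[19] PLATZMAN, L. K.: *Optimal infinite-horizon undiscounted control of finite probabilistic systems.* SIAM J. Control Optim. **18** (1980), 362–380.

[20] ROTH, K. F.: *Rational approximations to algebraic numbers.* Mathematika **2** (1955), 1–20.

[21] TURAKAINEN, P.: *Generalized automata and stochastic languages.* Proc. Amer. Math. Soc. **21** (1969), 303–309.

[22] YU, H. and BERTSEKAS, D. P.: *On near optimality of the set of finite-state controllers for average cost POMDP.* Math. Oper. Res. **33** (2008), 1–11.
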